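\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\parhead}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cG}{\mathcal G}
\newcommand{\cO}{\mathcal O}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\rk}{\mathsf{rk}}
\newcommand{\var}{\mathsf V}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\alg}{\textsf{OTE}}

\title{A Dichotomy for Average Reward Regret\\ against Opponents with Unbounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

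\begin{document}
\maketitle

\begin{abstract}
In a repeated game against an unknown opponent who recalls the last $m$ rounds, average reward regret must grow exponentially in $m$. The standard models of learning opponents have no finite $m$ at all. They summarize the whole history in a vector that is updated linearly after each round. We determine when such opponents can be exploited with square-root regret. The answer depends on the shape of the set in which the vector lives. Suppose that this set is a cross-section of a semialgebraic convex cone $C$, and that the cross-section, the updates and the response rule are unknown. If $C$ is polyhedral, regret $\tilde O(\sqrt{HT})$ is achievable in every game, where $H$ bounds the span of the optimal bias. If $C$ is not polyhedral, every algorithm has regret $\Omega(T^{2/3})$ in one fixed game, even when $H=2$. The upper bound needs no forgetting, mixing or observability assumption. It extends to every opponent that responds smoothly to a fixed number of running averages, including discounted Hedge, Bush--Mosteller learning and stationary experience-weighted attraction, with unknown payoffs and learning rates. The key step is that arbitrary long products of finitely many stochastic matrices form a family of polylogarithmic approximate rank. We also show that the factor $\sqrt H$ and arbitrarily high powers of $\log T$ are necessary.
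\end{abstract}

\section{Introduction}

A player who wants to maximize its utility in a repeated game must account for the effect of its actions on the opponent's later behavior. Average reward regret measures this ability, since it compares the player with the best response in the whole repeated game. \citet{masoumian} studied this regret against an unknown opponent that conditions on the last $m$ rounds, with $m$ also unknown. For action sets of sizes $A$ and $B$, they obtained regret of order $(AB)^{O(m)}\sqrt T$ at bounded span, and they proved that exponential growth in $m$ cannot be avoided.

Their lower bound treats the opponent as an arbitrary table indexed by recent histories. The opponents of behavioral game theory and online learning are different. Discounted Hedge, reinforcement learning \citep{bush,cross} and experience-weighted attraction \citep{camerer} keep a few numbers and revise them linearly after every round. They have short descriptions, but they react to the entire past. Approximating a rule with learning rate $\gamma$ by a table takes $m\gtrsim 1/\gamma$, which gives a regret bound exponential in $1/\gamma$.

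A short description does not by itself make an opponent easy. The state is hidden, the updates need not commute, and the response after $t$ rounds involves a polynomial of degree $t$ in the unknown parameters. Such polynomials can hide a reward that only a finely tuned sequence of actions will reveal.

\parhead{Main Question.}
Which kinds of linear memory allow regret $\tilde O(\sqrt T)$, however long the memory lasts? We describe a kind of memory by a convex cone $C$. The opponent's state is a normalized vector in $C$, and each round applies a linear map that preserves the cone and the normalization. The nonnegative orthant gives probability vectors and Markov updates. The Lorentz cone gives a state in a Euclidean ball, and the semidefinite cone gives density matrices. Theorem~\ref{thm:main} answers the question for every semialgebraic cone:
\[
\begin{array}{lll}
C\text{ polyhedral}&\Longrightarrow&\text{regret }\sqrt{HT}\,(\log T)^{O(1)}\text{ in every game},\\[2pt]
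C\text{ not polyhedral}&\Longrightarrow&\text{regret }\Omega(T^{2/3})\text{ in a fixed game, with }H=2.
\end{array}
\]
Here $H$ bounds the span of the optimal bias. In the polyhedral case the duration of the memory matters only through $H$. In the other case, a single curved arc of the boundary lets the opponent conceal a resonant frequency.

\parhead{Application.}
The positive result holds more generally for opponents that keep $n$ running averages and respond to them smoothly, for example by a logit rule (Theorem~\ref{thm:avg}). This covers the learning rules above and all finite automata with randomized actions. The learner needs to know neither the rule, nor the opponent's payoffs, nor $n$. Against discounted Hedge with a fixed logit precision and learning rate at least $\gamma$, the regret is $\tilde O(\sqrt T+1/\gamma)$. An exponential factor in the length of the memory thus becomes an additive linear term.

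These results are statistical, and we do not claim that the algorithm is computationally efficient. The exponent of the logarithm is $O(n^3AB)$. Theorem~\ref{thm:lower} shows that it cannot be replaced by an absolute constant.

Section~\ref{sec:setting} defines the setting. Sections~\ref{sec:alg} and~\ref{sec:analysis} present and analyze an algorithm for any collection of opponent classes of low approximate rank. Section~\ref{sec:games} bounds this rank for averaging opponents, gives the lower bounds, and derives the dichotomy. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app} contains all deferred proofs.

\subsection{Related Work}

\parhead{Average Reward.}
For finite MDPs, the regret bounds of \citet{jaksch} have been sharpened to minimax optimal bounds in terms of the span \citep{boone,zamir}. Selection among finite state representations is studied by \citet{maillard} and \citet{masoumian}. These bounds are polynomial in the number of states. Our opponents can have infinitely many states, and the map from histories to states ranges over a continuum of unknown possibilities.

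\parhead{Learning against Adaptive Opponents.}
\citet{deng} and \citet{assos} study how to exploit a learning opponent whose payoffs are known. \citet{ahmadi} give a $1/2$-approximation, up to regret, against an unknown member of a finite family of count-based rules. \citet{liu} allow time-varying opponents with exponentially decaying memory and reduce them to finite windows. Their bounds for windows of length $m$ contain factors exponential in $m$. Our algorithm plays a best response to a hypothesis until a test rejects it, in the spirit of \citet{foster}. Its optimism and its volume argument follow \citet{jiang}, and its penalized choice among classes follows \citet{maillard}.

\parhead{Latent Linear Dynamics.}
\citet{mussi}, \citet{choi} and \citet{hwang} study bandits whose hidden state evolves through one stable matrix, with the actions entering additively. \citet{khosravi} study a single running average. For prediction, \citet{hazan} showed that systems with one symmetric transition matrix are captured by polylogarithmically many features, whatever their memory. In our setting the joint action selects the matrix, and the matrices need not commute or contract. We know of no earlier square-root regret bound for this class that is uniform in the length of the memory. Polyhedral cones also appear in the classical characterization of finite hidden Markov models \citep{dharmadhikari,heller}, which concerns representation rather than learning.

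\parhead{Branching Programs.}
Read-once branching programs of constant width are only polylogarithmically sensitive to the bias of their input bits \citep{brody,steinberger}. \citet{chrt} extended this to all levels of the Fourier expansion. Lemma~\ref{lem:complex} is a version of their phenomenon for Markov chains with complex relative perturbations, for which we give a direct martingale proof. Our contributions are the passage from it to approximate rank and regret, and the converse for curved cones. The converse uses projective rescaling at a boundary point, an idea that goes back to \citet{benzecri}.

\section{Notation and Problem Setting}\label{sec:setting}

The learner and the opponent have finite action sets $\cA$ and $\cB$, of sizes $A,B\ge2$. The learner knows its own utility $U:\cA\times\cB\to[0,1]$ and the horizon $T\ge4$. Let $\cO=\cA\times\cB$. A history is a word $\sigma\in\cO^*$, and $\sigma_t$ is the history before round $t$. In round $t$ the learner picks $a_t$, the opponent draws $b_t\sim\psi(\cdot\mid\sigma_t,a_t)$, and the learner observes $b_t$ and receives $R_t=U(a_t,b_t)$. There are no resets.

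Moves are simultaneous when $\psi$ ignores $a_t$. Our lower bounds use simultaneous moves, and our upper bounds hold in either case. Following \citet{masoumian}, we call $\psi$ \emph{self-oblivious} if it depends on the history only through the learner's actions.

\subsection{Gain, Bias, and Regret}

We say that $\psi$ has \emph{span at most $H$}, where $H\ge1$, if there are a gain $g_\psi$ and a bias $h_\psi:\cO^*\to[0,H]$ with
\begin{equation}\label{eq:bellman}
g_\psi+h_\psi(\sigma)=\max_{a}\sum_b\psi(b\mid\sigma,a)\big[U(a,b)+h_\psi(\sigma ab)\big]\qquad\text{for all }\sigma .
\end{equation}
This is the usual span condition for the MDP whose states are histories. Iterating \eqref{eq:bellman} shows that the best expected utility over $T$ rounds is within $H$ of $Tg_\psi$. In particular $g_\psi\in[0,1]$. The regret against the true opponent $\psi^*$ is
\[
\Reg(T)=Tg_{\psi^*}-\sum_{t=1}^TR_t .
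\]

We will check the span condition by the vanishing discount argument \citep{ross}. Let $V_\beta(\sigma)$ be the optimal $\beta$-discounted value after $\sigma$. Then
\begin{equation}\label{eq:discount}
|V_\beta(\sigma)-V_\beta(\sigma')|\le H\ \text{ for all }\beta<1,\ \sigma,\sigma'\quad\Longrightarrow\quad\psi\text{ has span at most }H .
\end{equation}
Indeed, $\cO^*$ is countable, so $(1-\beta)\inf V_\beta$ and $V_\beta-\inf V_\beta$ converge pointwise along some sequence $\beta\to1$. The limits solve \eqref{eq:bellman}.

\subsection{Opponents with Linear Memory}

A \emph{cone} will always mean a closed convex cone $C\subset\R^d$ that has nonempty interior and contains no line. It is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities.

\begin{definition}[$C$-opponent]\label{def:cone}
A $C$-opponent is given by a linear functional $e$ that is positive on $C\setminus\{0\}$, an initial state $x(\emptyset)$ in $K=\{x\in C:e(x)=1\}$, affine maps $M_o:K\to K$ for $o\in\cO$, and affine maps $f_a:K\to\Delta_\cB$ for $a\in\cA$. It plays by
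\[
x(\sigma o)=M_o\,x(\sigma),\qquad \psi(\cdot\mid\sigma,a)=f_a(x(\sigma)).
\]
All of these objects, including $e$, are unknown to the learner.
\end{definition}

For the upper bound we allow nonlinear responses. For an integer $\lambda\ge1$, call $f:[0,1]^n\to[0,1]$ \emph{$\lambda$-smooth} if, for every integer $j\ge1$, it is uniformly within $2^{-j}$ of a polynomial of degree at most $\lambda j$.

\begin{definition}[Averaging opponent]
An $(n,\lambda)$-averaging opponent has $n$ registers $x(\sigma)\in[0,1]^n$ and plays by
\[
x(\sigma o)=W_o\,x(\sigma),\qquad \psi(b\mid\sigma,a)=f_{a,b}(x(\sigma)),
\]
where each $W_o$ is a row-stochastic matrix and each $f_{a,b}$ is $\lambda$-smooth. The initial state, the matrices and the functions are unknown.
\end{definition}

Affine responses are $1$-smooth. A logit response with precision $\beta$ is bounded and analytic on $\{|\operatorname{Im}x_i|\le1/\beta\}$, so Chebyshev approximation shows that it is $\mathrm{poly}(n,\beta)$-smooth. Two registers may hold the constants $0$ and $1$, so updates $x_i\leftarrow(1-\gamma_{o,i})x_i+\gamma_{o,i}u_{o,i}$ with $\gamma_{o,i},u_{o,i}\in[0,1]$ are allowed. Discounted Hedge, stateless Boltzmann $Q$-learning with constant step size, and the rules of \citet{bush} and \citet{cross} have this form. So does experience-weighted attraction with decay and a stationary experience weight, after rescaling the attractions.

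\subsection{Model Selection Problem}

\begin{definition}[Approximate rank]
For a class $\cC$ of opponents, $\rk_T(\cC)$ is the least dimension of a linear space $V$ of real functions of $(\sigma,a,b)$ with the following property. For every $\psi\in\cC$ there is $v\in V$ such that
\[
\sum_b|\psi(b\mid\sigma,a)-v(\sigma,a,b)|\le 1/T\qquad\text{for all }a\text{ and all }|\sigma|<T .
\]
\end{definition}

The learner is given finitely or countably many classes $\cC_j$, together with numbers $r_j$ and $H_j$. It is promised that $\rk_T(\cC_j)\le r_j$ and that every member of $\cC_j$ has span at most $H_j$. For each member we fix a bias with values in $[0,H_j]$. The true opponent lies in some unknown $\cC_{j^*}$. The classes need not be nested.

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:ote}, Optimistic Testing and Elimination (\alg), works in epochs. It starts each epoch by choosing a surviving candidate $\phi$ whose penalized gain is nearly maximal. It then plays a best response to $\phi$ and accumulates the Bellman residuals of $\phi$. The epoch ends when their weighted sum exceeds its confidence radius by a large factor. The same sum is then used to test every member of the class.

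The algorithm takes a tolerance $\eta_j>0$ for each class and uses
\[
\iota=\ln(2T/\delta),\qquad\Lambda_j=4r_j+5,\qquad\alpha_j=\frac{\eta_j}{16\Lambda_jH_j}.
\]

\begin{algorithm}[h]
\caption{Optimistic Testing and Elimination (\alg).}\label{alg:ote}
\begin{algorithmic}
\Require $T$, $\delta\in(0,1)$, and $(\cC_j,r_j,H_j,\eta_j)$ for all $j$
\State $\mathcal S_j\gets\cC_j$ if $\eta_j\le1$, and $\mathcal S_j\gets\emptyset$ otherwise
\While{rounds remain}
\State Choose $j$ and $\phi\in\mathcal S_j$ maximizing $g_\phi-\frac32\eta_j$ to within $1/T$
\State $I\gets\emptyset$ \Comment{Rounds of this epoch}
\Repeat
\State In the current round $t$, play a maximizer $a_t$ of \eqref{eq:bellman} for $\phi$ at $\sigma_t$
\State Observe $b_t$ and add $t$ to $I$
\State $\xi_t(b)\gets g_\phi+h_\phi(\sigma_t)-U(a_t,b)-h_\phi(\sigma_ta_tb)$ for all $b$
\State $y_t(b)\gets\alpha_j\big(1+\eta_jh_\phi(\sigma_t)/H_j\big)\,\xi_t(b)$ for all $b$
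\State $Z(\psi)\gets\sum_{s\in I}\big[y_s(b_s)-\sum_b\psi(b\mid\sigma_s,a_s)y_s(b)\big]$, as a function of $\psi$
\State $\rho\gets\iota+\sum_{s\in I}y_s(b_s)^2$
\Until{$Z(\phi)>\Lambda_j\rho$ or no rounds remain} \Comment{Rejection test}
\State $\mathcal S_j\gets\{\psi\in\mathcal S_j:|Z(\psi)|\le\rho\}$ \Comment{Elimination}
\EndWhile
\end{algorithmic}
\end{algorithm}

If no candidate survives, the algorithm plays arbitrarily. The factor $1+\eta_jh_\phi/H_j$ makes the test respond to excessive fluctuations of the bias as well as to missing reward. This is what gives $\sqrt H$ in place of $H$.

\section{Regret Analysis}\label{sec:analysis}

Put $N_j=1+(r_j+1)\log_2T$ and $\Gamma_j=17\Lambda_j^2H_j\iota N_j$.

\begin{theorem}\label{thm:general}
If $\psi^*\in\cC_{j^*}$, then with probability at least $1-\delta$ the regret of \alg{} satisfies
\[
\Reg(T)\le\tfrac32\eta_{j^*}T+1+\sum_{j:\,\eta_j\le1}\frac{\Gamma_j}{\eta_j}.
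\]
In particular, for a single class, $\eta=\sqrt{\Gamma/T}$ gives $\Reg(T)\le3\sqrt{\Gamma T}$.
\end{theorem}

The proof has three parts, whose details are in Appendix~\ref{app:alg}.

\parhead{High Probability Event.}
Let $\cG$ be the event that $|Z(\psi^*)|\le\rho$ after every round of every epoch. On $\cG$ the true opponent is never eliminated.

\begin{lemma}\label{lem:event}
$\Prob(\cG)\ge1-\delta$.
\end{lemma}

\parhead{Number of Epochs.}
Each rejection produces an affine constraint that the rejected candidate violates by a wide margin and that all later candidates satisfy. In low dimension this cannot happen often. The argument is deterministic, so it also applies to classes that do not contain $\psi^*$.

\begin{lemma}\label{lem:epochs}
At most $N_j$ epochs use class $j$.
\end{lemma}

\parhead{Regret Decomposition.}
Until a candidate is rejected, the learner collects nearly the gain that the candidate promised.

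\begin{lemma}\label{lem:deficit}
Every epoch $I$ with class $j$ and candidate $\phi$ satisfies
\[
\sum_{t\in I}(g_\phi-R_t)\le\tfrac32\eta_j|I|+17\Lambda_j^2H_j\iota/\eta_j .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
The bound is trivial if $\eta_{j^*}>1$. Otherwise, on $\cG$, every chosen pair $(j,\phi)$ satisfies $g_{\psi^*}\le g_\phi-\frac32\eta_j+\frac32\eta_{j^*}+\frac1T$. By Lemma~\ref{lem:deficit}, the regret of its epoch is at most $(\frac32\eta_{j^*}+\frac1T)|I|+17\Lambda_j^2H_j\iota/\eta_j$. Sum over the epochs and use Lemma~\ref{lem:epochs}.
\end{proof}

\section{Application to Repeated Games}\label{sec:games}

For a game $G=(\cA,\cB,U)$, let $\mathsf R_C(G,H,T)$ be the minimax expected regret over all $C$-opponents of span at most $H$. Let $G_k$ be the game with
\[
\cA=\{\pm1,\pm i\}^{k+1},\qquad\cB=\{0,1\},\qquad U(a,b)=b .
\]

\begin{theorem}[Main theorem]\label{thm:main}
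Let $C$ be a semialgebraic cone.
\begin{enumerate}
\item If $C$ is polyhedral, then $\mathsf R_C(G,H,T)\le\sqrt{HT}\,(\log_2T)^{p}$ for every game $G$, every $H\ge1$ and every $T\ge4$. The exponent $p$ depends only on $A$, $B$ and the number of extreme rays of $C$.
\item If $C$ is not polyhedral, then $\mathsf R_C(G_1,2,T)\ge c\,T^{2/3}$ for all $T\ge T_0$, where $c>0$ and $T_0$ are absolute constants. This holds even for self-oblivious opponents.
\end{enumerate}
\end{theorem}

\subsection{Regret Upper Bound}

Let $\Phi=\big(\lambda\log_2(nBT)\big)^{n^3AB}$. For a fixed game and fixed $n$ and $\lambda$, this is a power of $\log T$.

\begin{theorem}\label{thm:avg}
There is an absolute constant $c$ such that the following bounds on $\E\,\Reg(T)$ are achievable against all $(n,\lambda)$-averaging opponents of span at most $H$:
\begin{enumerate}
\item $\Phi^c\sqrt{HT}$, by an algorithm that knows $H$ but not $n$ or $\lambda$;
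\item $\Phi^cH\sqrt T$, by an algorithm that knows none of $n,\lambda,H$;
\item $\Phi^c(\sqrt T+H)$ for self-oblivious opponents, by an algorithm that knows $n,\lambda,H$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:avg}. As an example, consider discounted Hedge with learning rate $\gamma$ and a fixed logit precision. Under a common sequence of learner actions, the distance between two states shrinks by the factor $1-\gamma$ in each round. Hence \eqref{eq:discount} gives $H=O(1/\gamma)$, and part~3 gives regret $\tilde O(\sqrt T+1/\gamma)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 1]
Let $C$ have $q$ extreme rays. It suffices to show that every $C$-opponent is a $(2^q,1)$-averaging opponent. Its state space $K$ is a polytope with vertices $v_1,\dots,v_q$. Choose stochastic matrices $P_o$ with $M_ov_i=\sum_jP_o(i,j)v_j$, and a probability vector $p(\emptyset)$ with barycenter $x(\emptyset)$. Set $p(\sigma o)=p(\sigma)P_o$. Then $p(\sigma)$ has barycenter $x(\sigma)$ for every $\sigma$.

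Keep one register $p_I=\sum_{i\in I}p_i$ for each $I\subseteq[q]$. For $w\in[0,1]^q$,
\[
\sum_ip_iw_i=\int_0^1p_{\{i:\,w_i>s\}}\,ds
\]
is a convex combination of registers, with weights that do not depend on $p$. Every updated register and every response probability has this form.
\end{proof}

\subsection{From Averaging to Low Rank}

Theorem~\ref{thm:avg} rests on the following bound, which places no condition on the matrices $W_o$ beyond being stochastic.

\begin{theorem}\label{thm:rank}
The class of all $(n,\lambda)$-averaging opponents has $\rk_T\le\Phi^{c_0}$ for an absolute constant $c_0$.
\end{theorem}

The starting point is a bound on the total movement of a process that has few possible values at each time. A \emph{chain of width $n$} is a Markov chain $X_0,X_1,\dots$, not necessarily homogeneous, in which $X_t$ takes values in a set $E_t$ of at most $n$ points. Write $P_t$ for its kernel from $E_t$ to $E_{t+1}$. For functions $u_t$ on $E_t$, define the drift $d_t=P_tu_{t+1}-u_t$, the norm $\|u\|=\max_{t,x}|u_t(x)|$, and the variation
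\[
\var(u)=\sum_t\E\,|u_{t+1}(X_{t+1})-u_t(X_t)| .
\]
Throughout, $L=1+2\ln(T+1)$.

\begin{lemma}\label{lem:variation}
For every chain of width $n$ with at most $T$ steps and all real functions $u_t$,
\[
\var(u)\le(9L)^{n-1}\Big(\|u\|+\sum_t\E|d_t(X_t)|\Big).
\]
\end{lemma}

For comparison, a bounded martingale with no restriction on its width can have variation of order $\sqrt T$. The lemma is proved in Appendix~\ref{app:variation}. It implies that long products remain bounded under small complex perturbations.

\begin{lemma}\label{lem:complex}
Let $\ell\le T$ and $\beta_0=\frac18(9L)^{1-n}$. Let $P_0,\dots,P_{\ell-1}$ be stochastic $n\times n$ matrices. Let $M_0,\dots,M_{\ell-1}$ be complex matrices whose rows sum to one and which satisfy $|M_t-P_t|\le\beta_0P_t$ entrywise. Then $\|M_0\cdots M_{\ell-1}v\|_\infty\le\frac32\|v\|_\infty$ for all $v$.
\end{lemma}

\begin{proof}
Let $\|v\|_\infty=1$, $u_\ell=v$ and $u_t=M_tu_{t+1}$. Choose $s$ and $x_0$ with $|u_s(x_0)|=\|u\|$, and run the chain with kernels $P_s,\dots,P_{\ell-1}$ from $X_s=x_0$. Since $\sum_yM_t(x,y)(u_{t+1}(y)-u_t(x))=0$, we have
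\[
d_t(x)=\sum_y(P_t-M_t)(x,y)\,\big(u_{t+1}(y)-u_t(x)\big).
\]
Hence $D:=\sum_{t\ge s}\E|d_t(X_t)|\le\beta_0\var(u)$. Applying Lemma~\ref{lem:variation} to the real and imaginary parts gives $D\le\frac14(\|u\|+D)$, so $D\le\frac13\|u\|$. Finally,
\[
\|u\|=|u_s(x_0)|\le|\E\,v(X_\ell)|+D\le1+\tfrac13\|u\|.\qedhere
\]
\end{proof}

The perturbations in Lemma~\ref{lem:complex} are relative, and their allowed size is inverse polylogarithmic. A geometric grid therefore covers the parameter space with polylogarithmically many cells. On each cell, Cauchy's estimate approximates every product, of any length up to $T$, by a polynomial of logarithmic degree. Counting monomials proves Theorem~\ref{thm:rank} (Appendix~\ref{app:rank}).

\subsection{Lower Bound}

\begin{theorem}\label{thm:lower}
For each $k\ge1$ there are $c_k>0$ and $T_k$ such that the following holds in the game $G_k$, for every $T\ge T_k$ and every algorithm.
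\begin{enumerate}
\item For $2\le H\le\sqrt T$, some $(8k+4,1)$-averaging opponent of span at most $H$ forces
\[
\E\,\Reg(T)\ge c_k\sqrt{HT}\,(\log T)^{k/2}.
\]
\item Some self-oblivious opponent of span at most $2$, with affine updates and responses on a product of $k$ disks, forces
\[
\E\,\Reg(T)\ge c_k\,T^{1-1/(k+2)}.
\]
Its initial state and the images of its updates lie in the interior of this product.
\end{enumerate}
\end{theorem}

Part~1 shows that the first bound of Theorem~\ref{thm:avg} has the right form. Part~2 shows that no exponent below one holds for all curved cones. Both use an opponent that passes the learner's actions through $k$ filters with unknown pass bands. To earn extra reward the learner must match every band, and by Parseval's identity it can try only a few combinations at a time. Averaging provides about $\log T$ distinguishable bands per filter, whereas rotation provides a power of $T$. The proof is in Appendix~\ref{app:lower}.

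It remains to move the disk example into an arbitrary curved cone.

\begin{lemma}\label{lem:simulate}
Let $C$ be a semialgebraic cone that is not polyhedral. Consider an opponent with affine updates and responses on a disk. If its initial state and the images of its updates lie in the interior of the disk, then its strategy $\psi$ is also the strategy of a $C$-opponent.
\end{lemma}

The proof, in Appendix~\ref{app:simulate}, magnifies a curved arc of $C$. The simulation is exact, so it preserves the gain, the span and the regret. This lemma and part~2 of Theorem~\ref{thm:lower} with $k=1$ prove part~2 of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

Among semialgebraic cones, the polyhedral ones are exactly those whose opponents can be exploited with regret $\tilde O(\sqrt T)$ at bounded span. Every other such cone forces regret $\Omega(T^{2/3})$. The tractable side includes the usual averaging models of learning in games. For these models, the exponential price of long memory disappears.

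\parhead{Future Work.}
The exact exponent of $T$ for a given curved cone remains open, as does the exact power of the logarithm for a given polyhedral cone. Lemma~\ref{lem:simulate} chooses the cross-section of $C$ according to the opponent, so classifying fixed cross-sections is a separate question. It would also be useful to identify averaging rules for which these guarantees can be achieved efficiently, with polynomial dependence on the size of the game.

\appendix
\section{Missing Proofs}\label{app}

\subsection{Proofs for the Regret Analysis}\label{app:alg}

We drop the class index. Since $|\xi_t|\le H+1\le2H$ and $\eta\le1$, we have $|y_t|\le4\alpha H\le\frac12$. The function $y_t$ is determined before $b_t$ is drawn. By \eqref{eq:bellman} it has mean zero under $\phi(\cdot\mid\sigma_t,a_t)$, so $Z(\phi)=\sum_{t\in I}y_t(b_t)$.

\begin{proof}[Proof of Lemma~\ref{lem:event}]
For $|y|\le\frac12$ we have $e^{y-y^2}\le1+y$. A random variable $y$ in this range therefore satisfies $\E\,e^{y-\E y-y^2}\le1$. Consequently, during an epoch that starts in a given round, each of the two processes
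\[
\exp\Big(\pm Z(\psi^*)-\sum_{s\in I}y_s(b_s)^2\Big)
\]
is a supermartingale with initial value one. By Ville's inequality, each ever exceeds $e^\iota$ with probability at most $e^{-\iota}$. Take a union bound over the two signs and the $T$ possible starting rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:epochs}]
Suppose that $K\ge1$ epochs of the class end in rejection. Let $\phi_k$, $Z_k$ and $\rho_k$ be their candidates and final statistics. Let $v_k\in V$ approximate $\phi_k$ as in the definition of rank. The formula for $Z_k$ defines an affine function on $V$, and $|Z_k(v_l)-Z_k(\phi_l)|\le\frac12$. Also $\rho_k\ge1$. Hence the $K\times K$ matrix $F_{kl}=Z_k(v_l)/\rho_k$ has rank $d\le r+1$, and
\[
|F_{kl}|\le2T,\qquad |F_{kl}|\le2\ \text{ for }k<l,\qquad F_{kk}\ge\Lambda-1\ge4d .
\]
The middle inequality holds because $\phi_l$ survived epoch $k$.

In the column space of $F$, consider the symmetric convex bodies
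\[
D_k=\{w:\ \|w\|_\infty\le2T,\ |w_i|\le2\text{ for all }i<k\},\qquad k=1,\dots,K+1 .
\]
Let $S(s)$ be the volume of the section $D_k\cap\{w_k=s\}$, normalized so that $\operatorname{vol}D_k=\int S$. By Brunn's theorem and symmetry, $S$ is largest at $0$. So $\operatorname{vol}D_{k+1}\le4S(0)$. On the other hand, $D_k$ contains the $k$th column of $F$ and its negative. It thus contains a double pyramid over its central section, and $\operatorname{vol}D_k\ge2F_{kk}S(0)/d\ge8S(0)$.

The volume therefore at least halves at each step. Since $D_{K+1}=D_1/T$, we get $K\le d\log_2T$. At most one more epoch ends without rejection.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:deficit}]
All sums below run over the first $u=|I|-1$ rounds of the epoch. Write $h_t=h_\phi(\sigma_t)$, $\xi_t=\xi_t(b_t)$, $\Delta_t=g_\phi-R_t\in[-1,1]$ and $Q=\sum\xi_t^2$. We have $h_{t+1}=h_t+\Delta_t-\xi_t$. Summing this identity gives $\sum\xi_t\ge\sum\Delta_t-H$. Squaring it gives
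\[
2h_t\xi_t=h_t^2-h_{t+1}^2+2h_t\Delta_t+(\Delta_t-\xi_t)^2\ge h_t^2-h_{t+1}^2-3H+\tfrac12\xi_t^2 .
\]
Hence $\sum h_t\xi_t\ge\frac14Q-\frac32Hu-\frac12H^2$. After these $u$ rounds,
\[
\frac{Z(\phi)}{\alpha}=\sum\xi_t+\frac\eta H\sum h_t\xi_t\ge\sum\Delta_t+\frac{\eta Q}{4H}-\frac32\eta u-\frac32H .
\]
At that time the candidate has not been rejected, so
\[
\frac{Z(\phi)}{\alpha}\le\frac\Lambda\alpha\big(\iota+4\alpha^2Q\big)=\frac{16\Lambda^2H\iota}{\eta}+\frac{\eta Q}{4H}.
\]
The terms containing $Q$ cancel. The last round adds at most one, and $\frac32H+1\le\Lambda^2H\iota/\eta$.
\end{proof}

\subsection{Proof of the Variation Bound (Lemma~\ref{lem:variation})}\label{app:variation}

We use induction on $n$. For $n=1$ the chain is deterministic and $\var(u)=\sum_t|d_t|$. Let $n\ge2$, and let $V=(9L)^{n-2}$ be the constant for width $n-1$.

\parhead{Step 1: Martingales.}
Fix a time $s$ and a function $f:E_s\to[0,1]$. For $t\le s$ let $v_t=P_t\cdots P_{s-1}f$. We claim that the variation up to time $s$ satisfies
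\begin{equation}\label{eq:mart}
\var(v)\le(2+4LV)\,\E f(X_s)+\frac2{T+1}.
\end{equation}

Put $m_t=\min v_t$, $c_t=m_t-m_{t+1}\ge0$ and $w_t=v_t-m_t\in[0,1]$. Then $P_tw_{t+1}=w_t+c_t$. The set $E_t'=\{w_t>0\}$ has at most $n-1$ points, and
\[
Q_t(x,y)=\frac{P_t(x,y)\,w_{t+1}(y)}{w_t(x)+c_t}
\]
is a Markov kernel from $E_t'$ to $E_{t+1}'$.

On $E_t'$ define $G_t=\min\{L,\ln(1/w_t)\}\in[0,L]$. We have $Q_t(1/w_{t+1})\le1/w_t$, and $z\mapsto\min\{L,\ln z\}$ is concave and nondecreasing. Hence $Q_tG_{t+1}\le G_t$. Along any chain with kernels $Q_t$, started at any time, $G$ is thus a supermartingale with total expected absolute drift at most $L$. By the induction hypothesis,
\begin{equation}\label{eq:G}
\var(G)\le2LV\quad\text{along every such chain.}
\end{equation}

Let $\mu_t$ be the law of $X_t$, and set
\[
\nu_t(x)=\mu_t(x)w_t(x),\qquad F_t(x,y)=\mu_t(x)P_t(x,y)w_{t+1}(y).
\]
We can write $F_t(x,y)=\nu_t(x)Q_t(x,y)+F_t'(x,y)$, where the first term is read as zero for $x\notin E_t'$. The remainder $F_t'$ is nonnegative and has total mass $c_t$. Summing over $x$ gives $\nu_{t+1}=\nu_tQ_t+\pi_{t+1}$, where $\pi_{t+1}$ is a nonnegative measure of mass $c_t$ on $E'_{t+1}$. With $\pi_0=\nu_0$, it follows that
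\[
\nu_t=\sum_{i\le t}\pi_iQ_i\cdots Q_{t-1}.
\]
The measures $\pi_i$ have total mass $\E w_0(X_0)+m_0-m_s\le\E f(X_s)$. Applying \eqref{eq:G} to the chain started from each $\pi_i$ yields
\begin{equation}\label{eq:flow}
\sum_{t<s}\sum_{x,y}\nu_t(x)Q_t(x,y)\,|G_{t+1}(y)-G_t(x)|\le2LV\,\E f(X_s).
\end{equation}

A martingale increment has mean zero, so its expected absolute value is twice its expected positive part. Since $v_{t+1}(y)-v_t(x)\le w_{t+1}(y)-w_t(x)$,
\[
\tfrac12\var(v)\le\sum_{t<s}\ \sum_{x\in E_t,\,y\in E'_{t+1}}F_t(x,y)\Big(1-\frac{w_t(x)}{w_{t+1}(y)}\Big)_+ .
\]
The terms with $w_{t+1}(y)<e^{1-L}=(T+1)^{-2}$ contribute at most $1/(T+1)$. Among the other terms, the remainders $F_t'$ contribute at most $\sum_tc_t\le\E f(X_s)$. For what is left, $x\in E_t'$ and $G_{t+1}(y)\le L-1$, and we have
\[
\Big(1-\frac{w_t(x)}{w_{t+1}(y)}\Big)_+\le|G_{t+1}(y)-G_t(x)| .
\]
Indeed, if $w_t(x)\ge e^{-L}$ this follows from $1-z\le\ln(1/z)$, and otherwise the right side is at least one. Now \eqref{eq:flow} proves \eqref{eq:mart}.

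\parhead{Step 2: General Functions.}
Normalize so that $\|u\|=1$, which gives $|d_s|\le2$. Let $\ell\le T$ be the last time. Then
\[
u_t=P_t\cdots P_{\ell-1}u_\ell-\sum_{s=t}^{\ell-1}P_t\cdots P_{s-1}d_s .
\]
The term with index $s$ is a martingale up to time $s$ and is zero afterwards. Its drop to zero contributes $\E|d_s(X_s)|$ to the variation. Apply \eqref{eq:mart} to the positive and negative parts of $u_\ell$ and of each $d_s/2$. This gives
\[
\var(u)\le(2+4LV)+(3+4LV)\sum_s\E|d_s(X_s)|+8 .
\]
Since $LV\ge2$, we have $10+4LV\le9LV$, and the induction is complete. \qed

\subsection{Proof of the Rank Bound (Theorem~\ref{thm:rank})}\label{app:rank}

Set $q=\lambda\lceil\log_2(2BT)\rceil$ and $\varepsilon=1/(8nq^2BT)$. Let $\theta$ collect the $d=n^2AB+n$ entries of the matrices $W_o$ and of $x(\emptyset)$. All histories below have length less than $T$.

\parhead{Cells.}
Let $\zeta=\varepsilon/(8T)$ and $W_o'=(1-\zeta)W_o+\frac\zeta n\mathbf 1\mathbf 1^\top$. Replacing $W$ by $W'$ changes each $x(\sigma)$ by at most $T\zeta=\varepsilon/8$ in the maximum norm. All entries of $W'$ lie in $[\zeta/n,1]$.

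Put two parameter vectors in the same cell if the integers $\lfloor\log_{1+\beta_0/2}W_o'(i,j)\rfloor$ agree for all $o,i,j$. The number of cells is at most
\[
N=\big(2+3\beta_0^{-1}\ln(n/\zeta)\big)^{n^2AB}\le\Phi^{O(1)}.
\]
Fix a cell, and let $(P_o)$ be the matrices $(W_o')$ of one of its members. Every member then satisfies $|W_o'-P_o|\le\frac12\beta_0P_o$ entrywise.

\parhead{Registers.}
For complex $z$, let $x(\sigma;z)$ be the state computed from $x(\emptyset)$ with the matrices $P_o+z(W_o'-P_o)$. Their rows sum to one. By Lemma~\ref{lem:complex}, $\|x(\sigma;z)\|_\infty\le\frac32$ for $|z|\le2$. Cauchy's estimate bounds the coefficient of $z^k$ by $\frac32\,2^{-k}$. This coefficient is a polynomial in $\theta$ of degree at most $k+1$.

Truncate at $k=\lceil\log_2(12/\varepsilon)\rceil$ and put $z=1$. The result $\hat x(\sigma)$ is a vector of polynomials in $\theta$ of degree at most $D=k+1$, and it is within $\varepsilon/4$ of $x(\sigma)$ on the cell. Thus
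\[
\tilde x(\sigma)=\frac{\hat x(\sigma)+(\varepsilon/4)\mathbf 1}{1+\varepsilon/2}
\]
has degree at most $D$, lies in $[0,1]^n$, and is within $\varepsilon$ of $x(\sigma)$. Its coefficients depend only on $\sigma$ and the cell.

\parhead{Responses.}
Choose a polynomial $p_{a,b}$ of degree at most $q$ within $1/(2BT)$ of $f_{a,b}$. It is bounded by $2$ on the cube. By Markov's inequality for polynomials, its partial derivatives are bounded there by $4q^2$. Hence
\[
|\psi(b\mid\sigma,a)-p_{a,b}(\tilde x(\sigma))|\le\frac1{2BT}+4nq^2\varepsilon=\frac1{BT}.
\]
For each monomial of degree at most $q$ in $\tilde x(\sigma)$, expand it as a polynomial in $\theta$. Each of its at most $(qD+1)^d$ coefficients is a function of $\sigma$ alone. Multiply these functions by the indicators of the pairs $(a,b)$, and let $V$ be the span of the products over all cells. Then $V$ contains the approximation $(\sigma,a,b)\mapsto p_{a,b}(\tilde x(\sigma))$ of every opponent in the class, and
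\[
\dim V\le N\cdot AB\cdot(q+1)^n(qD+1)^d\le\Phi^{O(1)} .\tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

Take $\delta=1/T$, so that the failure event adds at most one to the expected regret. Let the class with index $j=(n,\lambda,H)$ consist of the $(n,\lambda)$-averaging opponents of span at most $H$. Theorem~\ref{thm:rank} gives $\Gamma_j\le H\Phi^{O(1)}$.

For part~1, fix $H$ and use all pairs $(n,\lambda)$. The weights $w_j=1/(4n^2\lambda^2)$ sum to at most one. With $\eta_j=\Gamma_j/(w_j\sqrt{HT})$, Theorem~\ref{thm:general} gives
\[
\Reg(T)\le\Big(\frac{3\Gamma_{j^*}}{2Hw_{j^*}}+2\Big)\sqrt{HT}\le\Phi^{O(1)}\sqrt{HT}.
\]

For part~2, also let the span bound range over $2^i$ for $i\ge0$. Use $w_j=1/(8n^2\lambda^2(i+1)^2)$ and $\eta_j=\Gamma_j/(w_j\sqrt T)$. The regret is at most $(\frac32\Gamma_{j^*}/w_{j^*}+2)\sqrt T$. This proves the claim when $H\le T$, and otherwise the claim is trivial.

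For part~3, run \alg{} on the single class of self-oblivious opponents with the given parameters, with $\eta=T^{-1/2}$ and the following changes. For a sequence $\omega$ of learner actions, let $\bar h(\omega)$ be the maximum of $h_\phi$ over the histories with these actions. Let $\bar U(\omega,a)$ be the expected utility of $a$ against $\phi$ after any such history. Evaluating \eqref{eq:bellman} at a maximizing history gives
\[
g_\phi+\bar h(\omega)\le\max_a\big[\bar U(\omega,a)+\bar h(\omega a)\big].
\]
Play a maximizer of the right side, and use $y_t(b)=\frac\eta\Lambda\big(\bar U(\omega_t,a_t)-U(a_t,b)\big)$.

This function is bounded by $\frac12$ and has mean zero under $\phi$, so Lemmas~\ref{lem:event} and~\ref{lem:epochs} still hold. Over the first $u=|I|-1$ rounds of an epoch,
\[
\sum(g_\phi-R_t)\le H+\frac\Lambda\eta Z(\phi)\le H+\frac{\Lambda^2\iota}{\eta}+\eta u .
\]
On $\cG$ the regret is therefore at most $\eta T+1+N(H+1+\Lambda^2\iota/\eta)$, where $N$ is the bound from Lemma~\ref{lem:epochs}. This is at most $\Phi^{O(1)}(\sqrt T+H)$. \qed

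\subsection{Proof of the Lower Bounds (Theorem~\ref{thm:lower})}\label{app:lower}

A \emph{$(\tau,\varrho)$-bank} is a family of complex sequences $(\kappa_\theta(s))_{s\ge1}$ with a probability distribution on $\theta$, subject to three conditions. Writing $\hat\kappa_\theta(\omega)=\sum_s\kappa_\theta(s)e^{-i\omega s}$, they are:
\begin{enumerate}
\item[(F1)] $\sum_s|\kappa_\theta(s)|\le1$ and $\sum_ss|\kappa_\theta(s)|\le\tau$ for every $\theta$;
\item[(F2)] $\max_\omega|\hat\kappa_\theta(\omega)|\ge1/12$ for every $\theta$;
\item[(F3)] $\E_\theta|\hat\kappa_\theta(\omega)|^2\le\varrho$ for every $\omega$.
\end{enumerate}

\parhead{Designing the Opponent.}
Write the learner's action in round $t$ of $G_k$ as $(u_1(t),\dots,u_k(t),v(t))$, and put $v(0)=1$. Draw $\theta_1,\dots,\theta_k$ independently from the bank. Define $z_0(t)=1$ and
\[
z_j(t)=\sum_{s=1}^{t-1}\kappa_{\theta_j}(s)\,u_j(t-s)\,z_{j-1}(t-s),\qquad Y_t=\Real\big(v(t-1)z_k(t)\big).
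\]
By (F1), all these numbers have modulus at most one. For parameters $S\ge1$ and $0<\epsilon\le\frac14$, and with $b_0=0$, the opponent plays
\begin{equation}\label{eq:sticky}
\Prob(b_t=1\mid\sigma_t)=\Big(1-\frac1S\Big)b_{t-1}+\frac1S\Big(\frac12+\epsilon Y_t\Big).
\end{equation}
The rare switching between two actions is the device used by \citet{jaksch} in their lower bound.

\begin{lemma}\label{lem:bank}
Let $\mu=\frac12\,24^{-k}$. Suppose that $\varrho^{k/2}\le\mu/4$ and that $\epsilon:=\frac{\mu}{24}\sqrt{S/(T\varrho^k)}$ is at most $\frac14$. Then each of these opponents has span at most $S+2\epsilon(k\tau+1)$. Every algorithm has expected regret at least $\mu\epsilon T/2$ against one of them.
\end{lemma}

\begin{proof}
\emph{Span.} Solve the linear recursion \eqref{eq:sticky} in expectation. From round $t_0$ on, any strategy has discounted value
\[
\alpha\,b_{t_0-1}+\alpha'\sum_{l\ge0}\beta^l\big(\tfrac12+\epsilon\,\E Y_{t_0+l}\big),
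\]
where $\alpha\in[0,S]$ and $\alpha'\in[0,1]$ depend only on $\beta$ and $S$. Since $Y$ depends only on the learner's actions, the optimal value is a supremum over fixed action sequences.

Append the same action sequence to two histories. Let $e_j$ be the sum, over all future rounds, of the absolute differences between the two values of $z_j$. Inputs from the past contribute at most $2\sum_{l\ge0}\sum_{s>l}|\kappa_{\theta_j}(s)|\le2\tau$, and inputs from the future contribute at most $e_{j-1}$. As $e_0=0$, we get $e_k\le2k\tau$. The two values of $Y$ differ by at most $2$ in the first round and by at most $e_k$ in total afterwards. The span bound follows from \eqref{eq:discount}.

\emph{Gain.} Summing \eqref{eq:sticky} shows that, for every strategy and every $N$,
\begin{equation}\label{eq:total}
\sum_{t\le N}\E b_t=\frac N2+\epsilon\sum_{t\le N}\E Y_t-(S-1)\E b_N .
\end{equation}
Let $\omega_0=0$, and let $\omega_j$ attain the maximum in (F2) for $\theta_j$. Every complex number of modulus $\frac12$ is the mean of a distribution on $\{\pm1,\pm i\}$. An informed learner can therefore draw all $u_j(t)$ independently with means $\frac12e^{i(\omega_j-\omega_{j-1})t}$.

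The process $z_{j-1}$ is independent of $u_j$. By induction and dominated convergence, $\E z_j(t)=m_je^{i\omega_jt}+o(1)$ as $t\to\infty$, where $m_0=1$ and $m_j=\frac12m_{j-1}\hat\kappa_{\theta_j}(\omega_j)$. In particular $|m_k|\ge24^{-k}$. Draw $v(t-1)$ independently with mean $\frac12e^{-i\omega_kt}\,\overline{m_k}/|m_k|$. Then $\E Y_t\to|m_k|/2\ge\mu$, so the gain is at least $\frac12+\epsilon\mu$.

\emph{Information.} Fix an algorithm. Let $\Prob_{\boldsymbol\theta}$ be the law of play against $\boldsymbol\theta=(\theta_1,\dots,\theta_k)$. Let $\Prob_0$ be the law when $\epsilon=0$, which does not depend on $\boldsymbol\theta$. For any fixed action sequence, Parseval's identity and (F3) give
\[
\E_{\theta_j}\sum_{t\le T}|z_j(t)|^2\le\varrho\sum_{t\le T}|z_{j-1}(t)|^2 .
\]
Hence the average over $\boldsymbol\theta$ of $\sum_{t\le T}Y_t^2$ is at most $T\varrho^k$.

The probability of switching actions in \eqref{eq:sticky} is $p=(\frac12\pm\epsilon Y_t)/S$, and $p(1-p)\ge1/(16S)$. Under $\Prob_0$ it is $p_0=1/(2S)$. The divergence between the two Bernoulli laws is at most $(p-p_0)^2/(p(1-p))\le16\epsilon^2Y_t^2/S$. By the chain rule, the average of $D_{KL}(\Prob_0\Vert\Prob_{\boldsymbol\theta})$ is at most $16\epsilon^2T\varrho^k/S=\mu^2/36$.

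Let $\bar Y=\frac1T\sum_{t\le T}Y_t\in[-1,1]$. Averaged over $\boldsymbol\theta$, its mean under $\Prob_0$ is at most $\varrho^{k/2}\le\mu/4$. By Pinsker's and Jensen's inequalities, passing to $\Prob_{\boldsymbol\theta}$ adds at most $\sqrt{2\mu^2/36}\le\mu/4$. So by \eqref{eq:total}, some $\boldsymbol\theta$ holds the expected utility to at most $T/2+\mu\epsilon T/2$. Comparing with the gain proves the lemma.
\end{proof}

\parhead{Part 1: Averaging.}
Let $J=\lfloor\frac14\log_2T\rfloor$, let $\gamma$ be uniform on $\{2^{-2},\dots,2^{-J-1}\}$, and put
\[
\kappa_\gamma(s)=\gamma(1-2\gamma)^{s-1}-\tfrac\gamma2(1-\gamma)^{s-1}.
\]
Condition (F1) holds with $\tau=2^{J+1}\le2T^{1/4}$. With $\zeta=e^{i\omega}-1$,
\[
\hat\kappa_\gamma(\omega)=\frac{\gamma\zeta}{2(\zeta+\gamma)(\zeta+2\gamma)} .
\]
Taking $|\zeta|=\gamma$ gives (F2). For $x\in\{\gamma,2\gamma\}$ we have $|\zeta+x|^2=(1-x)|\zeta|^2+x^2\ge\frac12(|\zeta|^2+\gamma^2)$. Thus $|\hat\kappa_\gamma(\omega)|\le\min\{\gamma/|\zeta|,|\zeta|/\gamma\}$. The squares sum to less than $3$ over dyadic $\gamma$, so (F3) holds with $\varrho=3/J$.

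Take $S=H/2$. Then $\epsilon=\Theta_k\big(\sqrt{H/T}\,(\log T)^{k/2}\big)$. For large $T$, uniformly in $2\le H\le\sqrt T$, the hypotheses of Lemma~\ref{lem:bank} hold and $2\epsilon(k\tau+1)\le H/2$. The lemma gives the claimed span and regret.

To see that these are averaging opponents, write $z_j=(q_j-p_j)/2$, where $p_j$ and $q_j$ start at zero and follow
\[
p_j\leftarrow(1-\gamma_j)p_j+\gamma_ju_jz_{j-1},\qquad q_j\leftarrow(1-2\gamma_j)q_j+2\gamma_ju_jz_{j-1}.
\]
Store each of these $2k$ complex numbers $w$ in the four registers $\frac12(1+\Real(gw))$, for $g\in\{\pm1,\pm i\}$. Multiplying $w$ by $\pm1$ or $\pm i$ permutes its registers. Add registers for $0$, $1$, $b_{t-1}$ and $\frac12(1+Y_t)$. Every update is then a convex combination of registers, and the response \eqref{eq:sticky} is affine with values in $[0,1]$. The total is $8k+4$ registers.

\parhead{Part 2: Rotation.}
Let $\gamma=T^{-1/(k+2)}$, let $\theta$ be uniform on $[0,2\pi)$, and put
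\[
\kappa_\theta(s)=\tfrac\gamma2\big((1-\gamma)e^{i\theta}\big)^{s-1}.
\]
Condition (F1) holds with $\tau=1/\gamma$, and $|\hat\kappa_\theta(\theta)|=\frac12$. Moreover $\E_\theta|\hat\kappa_\theta(\omega)|^2=\sum_s|\kappa_\theta(s)|^2\le\gamma$. So this is a $(1/\gamma,\gamma)$-bank.

Take $S=1$, which makes the opponent self-oblivious. Then $\epsilon=\mu\gamma/24$. For large $T$, Lemma~\ref{lem:bank} gives span at most $2$ and regret at least $\frac{\mu^2}{48}T^{1-1/(k+2)}$.

The variables $z_j$ follow $z_j\leftarrow(1-\gamma)e^{i\theta_j}z_j+\frac\gamma2u_jz_{j-1}$. To avoid storing $v(t-1)$, replace $z_k(t)$ by $w(t)=v(t-1)z_k(t)$. Relabel the actions by $v'(t)=v(t)/v(t-1)$ and $u_k'(t)=v(t)u_k(t)$. Then
\[
w(t+1)=(1-\gamma)e^{i\theta_k}v'(t)\,w(t)+\tfrac\gamma2u_k'(t)\,z_{k-1}(t),\qquad Y_t=\Real w(t).
\]
The relabeling is a bijection of action sequences that can be computed online in both directions and does not depend on $\boldsymbol\theta$. Since $U$ ignores the learner's action, it preserves the span and the lower bound. The new state $(z_1,\dots,z_{k-1},w)$ lies in a product of $k$ unit disks and starts at zero. Each update is affine and maps this product into the product of disks of radius $1-\gamma/2$. \qed

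\subsection{Proof of the Simulation Lemma (Lemma~\ref{lem:simulate})}\label{app:simulate}

\parhead{Step 1: A Curved Arc.}
Choose coordinates in which $C=\{(s,sx):s\ge0,\ x\in K\}$. The set $K$ is compact, convex and semialgebraic, and it is not a polytope. Let $F$ be the set of points of $K$ that are farthest from some point $y$. For a unit vector $u$, a point farthest from $-Ru$ maximizes $\langle u,x\rangle+|x|^2/(2R)$. Letting $R\to\infty$ shows that $F$ and $K$ have the same support function. So $K$ is the closed convex hull of $F$, and $F$ is infinite.

We use standard facts about semialgebraic sets \citep{dries}. Sets defined by first-order formulas are semialgebraic. An infinite semialgebraic set contains an injective semialgebraic arc. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function of one variable is twice continuously differentiable outside a finite set. Together these give twice continuously differentiable curves $p(t)\in K$ and $y(t)$, defined near $t=0$, such that $p'(0)\ne0$ and $p(t)$ is farthest from $y(t)$.

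The last property says that $2\langle p(t)-y(t),p(t)-x\rangle\ge|x-p(t)|^2$ for all $x\in K$. Define $c(t)=(1,p(t))\in C$ and the linear functional
\[
\chi(t):(s,x)\mapsto2\langle p(t)-y(t),\,sp(t)-x\rangle ,
\]
which belongs to the dual cone $C^*$. The function $\langle\chi(t'),c(t)\rangle$ vanishes when $t=t'$ and is at least $|p(t)-p(t')|^2$. Its Taylor polynomial of order two at the origin is therefore a positive multiple of $(t-t')^2$. Rescale $\chi$ so that the multiple is one. Writing $c_i$ and $\chi_i$ for the $i$th derivatives at zero, we get
\begin{equation}\label{eq:jets}
\langle\chi_0,c_0\rangle=\langle\chi_1,c_0\rangle=\langle\chi_0,c_1\rangle=0,\qquad
\langle\chi_2,c_0\rangle=\langle\chi_0,c_2\rangle=-\langle\chi_1,c_1\rangle=2 .
\end{equation}

\parhead{Step 2: Maps to and from the Cone over a Disk.}
Let
\[
\cQ=\{m\in\R^3:\ m_0,m_2\ge0,\ m_0m_2\ge m_1^2\},\qquad\operatorname{tr}m=m_0+m_2 .
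\]
This is the cone of positive semidefinite $2\times2$ matrices, and its section $\{\operatorname{tr}m=1\}$ is a disk. It is self-dual for the nondegenerate form $[q,m]=q_0m_2-2q_1m_1+q_2m_0$.

Fix interior points $c^\circ$ of $C$ and $\chi^\circ$ of $C^*$. For $0<r\le\delta\le1$ define the linear map
\[
E(m)=(m_0+\delta m_2)\,c_0+rm_1c_1+r^2m_2\big(\tfrac12c_2+\delta c^\circ\big).
\]
Define $E'$ by the same formula with $\chi$ in place of $c$. We claim that $E(\cQ)\subseteq C$ when $r$ is small enough in terms of $\delta$.

Let $m\in\cQ\setminus\{0\}$, and put $w=m_0+\delta m_2>0$, $a=rm_1/w$ and $b=r^2m_2/w$. Then $a^2\le b\le r^2/\delta$, so there is a random variable $X\in\{\pm\sqrt b\}$ with mean $a$. By Taylor's theorem,
\[
E(m)/w=c_0+ac_1+\tfrac b2c_2+b\delta c^\circ=\E\,c(X)+b\big(\delta c^\circ+o(1)\big)
\]
as $r\to0$, uniformly in $m$. Both terms on the right lie in $C$ for small $r$, which proves the claim. In the same way, $E'(\cQ)\subseteq C^*$.

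Define a linear map $\Pi:\R^d\to\R^3$ by $[q,\Pi x]=r^{-2}\langle E'(q),x\rangle$ for all $q$. Self-duality gives $\Pi(C)\subseteq\cQ$. By \eqref{eq:jets},
\[
r^{-2}\langle E'(q),E(m)\rangle=[q,m]+O(\delta)\,|q|\,|m|,
\]
with a constant that does not depend on $r$ or $\delta$. Hence $J:=\Pi E$ equals $I+O(\delta)$. Finally, add to $\Pi$ a sufficiently small positive multiple of the map $x\mapsto\langle\chi^\circ,x\rangle(1,0,1)$. This preserves $\Pi(C)\subseteq\cQ$ and $J=I+O(\delta)$, and it makes $e=\operatorname{tr}\circ\,\Pi$ positive on $C\setminus\{0\}$.

\parhead{Step 3: Exact Simulation.}
Identify the given disk with $\cQ\cap\{\operatorname{tr}m=1\}$. Let $m(\emptyset)$ be the initial state and $f_a$ the responses. Extend the updates to trace-preserving linear maps $M_o$ on $\R^3$. The initial state and the images of the disk under the $M_o$ form a compact subset of the interior of $\cQ$. So for small $\delta$, the map $J$ is invertible, $J^{-1}m(\emptyset)\in\cQ$, and $J^{-1}M_o(\cQ)\subseteq\cQ$ for all $o$.

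Define a $C$-opponent with normalization $e$ by
\[
x(\emptyset)=EJ^{-1}m(\emptyset),\qquad\tilde M_o=EJ^{-1}M_o\Pi,\qquad\tilde f_a=f_a\circ\Pi .
\]
Then $x(\emptyset)\in C$ and $\tilde M_o(C)\subseteq C$. Moreover $\Pi x(\emptyset)=m(\emptyset)$ and $\Pi\tilde M_o=M_o\Pi$. It follows that $e(x(\emptyset))=1$ and $e\circ\tilde M_o=e$. Also, $\Pi$ maps $\{x\in C:e(x)=1\}$ into the disk, so the responses are valid and Definition~\ref{def:cone} is satisfied. By induction, $\Pi x(\sigma)$ is the state of the disk opponent after $\sigma$. The two opponents therefore respond identically to every history. \qed

\end{document}
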